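\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\U}{\mathbf U}
\newcommand{\Os}{\Omega_{\mathrm s}}
\newcommand{\mus}{\mu_{\mathrm s}}
\newcommand{\eps}{\varepsilon_{\mathrm s}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\curlG}{\operatorname{\mathbf{curl}}_\Gamma}
\newcommand{\divG}{\operatorname{div}_\Gamma}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\DL}{\operatorname{DL}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{A short proof of the condition number bound for the
preconditioned Costabel FEM-BEM coupling}
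\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Le and Cools recently showed that the Costabel FEM-BEM system for the
time-harmonic Maxwell transmission problem, once its interior unknowns are
eliminated, admits a block-diagonal preconditioner with uniformly bounded
spectral condition number. Their argument rests on four separately developed
discrete inf-sup theorems. We prove the same bound, under the same hypotheses,
without citing any of the four. Three of them concern restrictions of one
sesquilinear form and follow from one weak convergence argument. The fourth,
the duality of the Raviart--Thomas and Buffa--Christiansen spaces, is reduced to
two identities for averages on the surface mesh. These identities also supply
the surface projections needed for the other three.
\end{abstract}

\section{Introduction}

Let $\Os\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with boundary
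$\Gamma$, outward normal $\mathbf n$, and connected exterior $\Omega_0$. The
material coefficients are real, piecewise Lipschitz, uniformly positive
functions $\mus,\eps$ in $\Os$, and positive constants $\mu_0,\varepsilon_0$ in
$\Omega_0$. Fix $\omega>0$ and put $\kappa=\omega\sqrt{\mu_0\varepsilon_0}$.
Write $\gamma$ and $\gamma^0$ for the trace $E\mapsto E\times\mathbf n$ taken
from $\Os$ and from $\Omega_0$. An incident wave $E^{\rm inc}$ produces an
interior field $E$ and a scattered field $F$ with
\begin{equation}\label{eq:trans}
\left\{
\begin{aligned}
\curl\mus^{-1}\curl E-\omega^2\eps E&=0&&\text{in }\Os,\\
\curl\curl F-\kappa^2F&=0&&\text{in }\Omega_0,\\
\gamma E&=\gamma^0(F+E^{\rm inc})&&\text{on }\Gamma,\\
\gamma(\mus^{-1}\curl E)&=\mu_0^{-1}\gamma^0\curl(F+E^{\rm inc})&&\text{on }\Gamma,
\end{aligned}\right.
\end{equation}
where $F$ satisfies the Silver--M\"uller radiation condition.

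Hiptmair \cite{H03} analyzed the Costabel coupling for \eqref{eq:trans} on
Lipschitz interfaces. Nguyen, Le and Cools \cite{NLC} eliminated the interior
unknowns from its Galerkin system and preconditioned the remaining matrix with
the Maxwell single layer operator. Their main result \cite[Thm.~4.1]{NLC} is
that the spectral condition number then stays bounded under mesh refinement.
Most of the work behind their proof lies in four cited inf-sup conditions:
for the coupling \cite[Thm.~11.1]{H03}, for the interior Dirichlet problem
\cite[Thm.~5.7]{H02}, for the single layer operator on the Buffa--Christiansen
space (by appeal to the proof of \cite[Thm.~15]{BH}), and for the pairing of
that space with the Raviart--Thomas space \cite[Prop.~3.14]{BC}. They also cite
a discrete extension theorem.

Here we prove the theorem without citing these five results. Two observations
keep the proof short. First, the Dirichlet form and the single layer form are
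restrictions of the Costabel form. One argument therefore yields three inf-sup
conditions, as soon as the discrete spaces admit $L^2$-bounded commuting
projections. Second, on $\Gamma$ the preconditioner's own pairing defines such
projections, onto both surface spaces at once. Their $L^2$ bounds come down to
two identities for averages, and the fourth inf-sup condition is a consequence.
No discrete Hodge decomposition, approximation rate or regularity theory on
polyhedra is needed, and the topology of $\Os$ plays no role.

Several ingredients are due to others. Reversing the sign of the gradient part
of a field, and cancelling the double layer terms by symmetry, are the devices
of \cite{BHPS,H03}. For the transfer of such sign changes to discrete spaces,
see \cite{B05,Halla} and the recent study of GMRES in \cite{NCL}. The dual
complex and its stability go back to Buffa and Christiansen \cite{BC}, and
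scalar dual mesh estimates to Steinbach \cite{St}. Niemim\"aki, Kurz and
Kettunen \cite[Thm.~4.2]{NKK} observed that the projections defined by the
pairing commute with differentiation. The closing step is the operator
preconditioning argument of \cite{H06}. Our contributions are the direct $L^2$
estimate for the vector pairing (Lemma~\ref{lem:gram}) and the derivation of
all four inf-sup conditions along this single route.

Section~\ref{sec:pre} lists the facts about the continuous problem that we use.
Section~\ref{sec:disc} proves discrete stability, and Section~\ref{sec:op}
deduces the condition number bound. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|_s$ for the norm of $H^s(\Gamma)$, taken componentwise on
vector fields, and $\int_\Gamma$ also for duality products. Set
\[
\X=\mathbf H(\curl,\Os),\qquad \X_0=\mathbf H_0(\curl,\Os),\qquad
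\Y=\mathbf H^{-1/2}_\times(\divG,\Gamma),
\]
with $\|\zeta\|_\Y^2=\|\zeta\|_{-1/2}^2+\|\divG\zeta\|_{-1/2}^2$. The following
facts are in \cite{BCS,BH}. The trace $\gamma:\X\to\Y$ is bounded and onto,
with kernel $\X_0$, and $\divG\gamma E=\mathbf n\cdot\curl E$. The antisymmetric
bilinear form $\pair\zeta\eta=\int_\Gamma(\zeta\times\mathbf n)\cdot\eta$ on
tangential $L^2$ fields extends to $\Y$ and identifies $\Y$ with its dual. The
rule $\curlG(p|_\Gamma)=\gamma\nabla p$ defines a bounded map
$H^{1/2}(\Gamma)\to\Y$, and $\|\curlG p\|_0$ is the $H^1(\Gamma)$ seminorm
of $p$. Finally,
\begin{equation}\label{eq:green}
\pair{\gamma E}{\gamma W}=\int_{\Os}E\cdot\curl W-\curl E\cdot W,
\qquad
\pair\zeta{\curlG p}=-\int_\Gamma p\,\divG\zeta .
\end{equation}

The regular decomposition \cite{HP} states that
$\X=\mathbf H^1(\Os)+\nabla H^1(\Os)$ and
$\X_0=\mathbf H^1_0(\Os)+\nabla H^1_0(\Os)$. Taking traces, we can write any
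$E\in\X$ and $\lambda\in\Y$ as
\begin{equation}\label{eq:reg}
E=\Phi+\nabla p,\qquad \lambda=\gamma\Psi+\gamma\nabla q,
\end{equation}
where $\Phi,p,\Psi,q$ lie in $H^1(\Os)$ and depend linearly and boundedly on
$E$ and $\lambda$. On $\X_0$ we use the version in which $\Phi$ and $p$ vanish
on $\Gamma$.

Next come the potentials \cite{BH,BHPS,McL}. For $\nu\in\{0,\kappa\}$, let
$\Lambda_\nu:H^{-1/2}(\Gamma)\to H^1_{\rm loc}(\mathbb R^3)$ be the single
layer potential with kernel $e^{i\nu|x-y|}/(4\pi|x-y|)$. It satisfies
$\operatorname{div}\Lambda_\nu\zeta=\Lambda_\nu\divG\zeta$ for $\zeta\in\Y$.
The quantity $\|\phi\|_*^2=\int_\Gamma\overline\phi\,\Lambda_0\phi$ is
equivalent to $\|\phi\|_{-1/2}^2$. Since
$-\Delta(\Lambda_\kappa-\Lambda_0)=\kappa^2\Lambda_\kappa$ in $\mathbb R^3$,
the difference $\Lambda_\kappa-\Lambda_0$ maps into $H^3_{\rm loc}$, and is thus
compact into $H^2(\Os)$. The Maxwell potentials
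\[
\SL=\Lambda_\kappa+\kappa^{-2}\nabla\Lambda_\kappa\divG,\qquad
\DL=\curl\Lambda_\kappa
\]
are radiating and obey $\curl\SL=\DL$ and $\curl\DL=\kappa^2\SL$ off $\Gamma$.
Their traces define bounded operators $V_\kappa,K_\kappa$ on $\Y$ through
\begin{equation}\label{eq:jump}
\gamma\SL=\gamma^0\SL=V_\kappa,\qquad
\gamma\DL=K_\kappa+\tfrac12,\qquad \gamma^0\DL=K_\kappa-\tfrac12 ,
\end{equation}
and we have
\begin{equation}\label{eq:VK}
\pair{V_\kappa\zeta}\eta=\int_\Gamma
\kappa^{-2}\divG\eta\;\Lambda_\kappa\divG\zeta-\eta\cdot\Lambda_\kappa\zeta,
\qquad \pair{K_\kappa\zeta}\eta=\pair{K_\kappa\eta}\zeta .
\end{equation}

We also need two classical uniqueness results. A radiating solution in
$\Omega_0$ with $\gamma^0F=0$ vanishes \cite{BH}. Problem \eqref{eq:trans} with
$E^{\rm inc}=0$ has only the zero solution \cite{HL}, \cite[Thm.~2]{BCT}.

Constants $c,C>0$ may depend on $\Os$, the coefficients, $\omega$, and the
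regularity constants of the meshes, but never on the mesh size $h$. The sign
$\simeq$ denotes equivalence up to such constants.

\section{Problem formulation and discretization}\label{sec:disc}

\subsection{Problem formulation}

Let $\U=\X\times\Y$ and
$a(E,W)=\int_{\Os}\mus^{-1}\curl E\cdot\curl\overline W-\omega^2\eps E\cdot\overline W$.
For $u=(E,\lambda)$ and $u'=(W,\varphi)$ in $\U$, the Costabel form is
\begin{align*}
\mathcal B(u,u')={}&a(E,W)
+\omega^2\varepsilon_0\pair{V_\kappa\gamma E}{\gamma\overline W}
+\pair{(K_\kappa-\tfrac12)\lambda}{\gamma\overline W}\\
&+\pair{(K_\kappa+\tfrac12)\gamma E}{\overline\varphi}
+\mu_0\pair{V_\kappa\lambda}{\overline\varphi}.
\end{align*}
We study it on three closed subspaces simultaneously:
\[
\U^1=\X\times\Y,\qquad \U^2=\X_0\times\{0\},\qquad \U^3=\{0\}\times\Y .
\]
On $\U^2$ it equals $a$, and on $\U^3$ it is $\mu_0$ times the single layer
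form. The hypothesis on the frequency is that of \cite{NLC}.

\begin{assumption}\label{ass}
No nonzero $E\in\X_0$ solves either of the following equations in $\Os$:
\[
\text{\rm(i)}\ \ \curl\curl E=\kappa^2E,\qquad
\text{\rm(ii)}\ \ \curl\mus^{-1}\curl E=\omega^2\eps E .
\]
\end{assumption}

\begin{lemma}\label{lem:inj}
Let Assumption~\ref{ass} hold and $j\in\{1,2,3\}$. If $u\in\U^j$ and
$\mathcal B(u,u')=0$ for all $u'\in\U^j$, then $u=0$.
\end{lemma}

\begin{proof}
For $j=2$ this is (ii). Otherwise we argue in the usual way
(cf.\ \cite[Lem.~6.1]{H03}). Write $u=(E,\lambda)$ and set
\[
F=-\DL\gamma E-\mu_0\SL\lambda,\qquad
G=\mu_0^{-1}\curl F=-\omega^2\varepsilon_0\SL\gamma E-\DL\lambda .
\]
Testing with $(0,\varphi)$ gives $\gamma F=0$, so $F=G=0$ in $\Os$ by (i).
Then \eqref{eq:jump} gives $\gamma^0F=\gamma E$ and $\gamma^0G=\lambda$. If
$j=3$, then $\gamma^0F=0$, whence $F=0$ and $\lambda=0$. If $j=1$, testing with
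$(W,0)$ gives $a(E,W)=\pair{\gamma^0G}{\gamma\overline W}$. Thus $(E,F)$ solves
\eqref{eq:trans} with $E^{\rm inc}=0$, and again $u=0$.
\end{proof}

Put $\mathrm d(E,\lambda)=(\curl E,\divG\lambda)$ and
$\mathbf L=L^2(\Os)^3\times L^2(\Gamma)^3$.

\begin{lemma}\label{lem:sign}
Let $u_n\rightharpoonup0$ weakly in $\U^j$. Then $u_n=r_n+g_n$, with $r_n,g_n$
bounded in $\U^j$, such that
\[
r_n\to0\ \text{in }\mathbf L,\qquad \mathrm dg_n=0,\qquad
\Re\mathcal B(u_n,r_n-g_n)\ge c\|u_n\|_\U^2-o(1).
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:reg} to define $r_n=(\Phi_n,\gamma\Psi_n)$ and
$g_n=(\nabla p_n,\gamma\nabla q_n)$. The fields $\Phi_n,\Psi_n$ tend weakly to
zero in $H^1(\Os)$. By Rellich's theorem they tend to zero in $L^2(\Os)$, and
their traces tend to zero in $L^2(\Gamma)$. Only the inequality remains.

By \eqref{eq:VK}, the third term of $\mathcal B$ equals
$\pair{(K_\kappa+\frac12)\gamma\overline W}\lambda$. Now replace
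$\Lambda_\kappa$ by $\Lambda_0$, both in
$K_\kappa+\frac12=\gamma\curl\Lambda_\kappa$ and in the formula \eqref{eq:VK}
for $V_\kappa$. This changes $\mathcal B$ by a compact form. As the kernel is
now real, the resulting form $b$ is Hermitian, and
\begin{align*}
b(u,u)={}&\Big[\int_{\Os}\mus^{-1}|\curl E|^2+\mu_0^{-1}\|\divG\gamma E\|_*^2
+\mu_0\kappa^{-2}\|\divG\lambda\|_*^2\Big]\\
&-\Big[\omega^2\int_{\Os}\eps|E|^2+\omega^2\varepsilon_0\|\gamma E\|_*^2
+\mu_0\|\lambda\|_*^2\Big]
+2\Re\pair{\gamma\curl\Lambda_0\gamma E}{\overline\lambda}.
\end{align*}
In $\Os$ we have $\curl\curl\Lambda_0=\nabla\Lambda_0\divG$. So for
$\lambda=\gamma W$, formula \eqref{eq:green} turns the last pairing into
\begin{equation}\label{eq:cross}
\int_{\Os}\curl\Lambda_0\gamma E\cdot\curl\overline W
-\nabla\Lambda_0\divG\gamma E\cdot\overline W .
\end{equation}
For $u=g_n$, the first bracket and \eqref{eq:cross} vanish. Hence
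$-b(g_n,g_n)\ge c\|g_n\|_\U^2$. For $u=r_n$, the second bracket tends to zero.
So does \eqref{eq:cross}, because each product has one factor bounded in $L^2$
and one tending to zero in $L^2$. Hence $b(r_n,r_n)\ge c\|r_n\|_\U^2-o(1)$.
Since $\mathcal B-b$ is compact and $b$ is Hermitian,
\[
\Re\mathcal B(u_n,r_n-g_n)=b(r_n,r_n)-b(g_n,g_n)+o(1)\ge c\|u_n\|_\U^2-o(1).
\qedhere
\]
\end{proof}

\subsection{Finite element discretization}

Take a quasi-uniform, shape-regular family of tetrahedral meshes of $\Os$, and
let $\Gamma_h$ be the induced surface meshes. Let $\X_h$ be the lowest-order
N\'ed\'elec space and $\X_{h,0}=\X_h\cap\X_0$. Then $\Y_h=\gamma\X_h$ is the
lowest-order Raviart--Thomas space on $\Gamma_h$. These spaces are
asymptotically dense in $\X$, $\X_0$ and $\Y$ as $h\to0$.

In the volume we use the standard smoothed projections \cite{CW},
\cite[Sect.~6]{EG}. These are projections $J_h$ and $I_h$ of $L^2(\Os)^3$ onto
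$\X_h$ and onto the lowest-order Raviart--Thomas space in $\Os$. They are
uniformly bounded in $L^2$, and $\curl J_h=I_h\curl$ on $\X$. There are likewise
uniformly bounded projections $J_{h,0}$ and $I_{h,0}$ onto the subspaces with
zero tangential and normal trace, with $\curl J_{h,0}=I_{h,0}\curl$ on $\X_0$.
They give a quick proof of the known discrete extension property
(cf.\ \cite{AGS}).

\begin{lemma}\label{lem:ext}
Each $\zeta\in\Y_h$ is the trace of some $R\in\X_h$ with
$\|R\|_\X\le C\|\zeta\|_\Y$.
\end{lemma}

\begin{proof}
Choose $W\in\X$ with $\gamma W=\zeta$ and $\|W\|_\X\le C\|\zeta\|_\Y$. Let
$W_h\in\X_h$ have trace $\zeta$, and let $F_h$ be a Raviart--Thomas field with
normal trace $\divG\zeta$, both with zero interior degrees of freedom. Scaling
and the inverse inequality $h^{1/2}\|\cdot\|_0\le C\|\cdot\|_{-1/2}$ for
piecewise affine functions \cite[Lem.~3.2]{AGS} bound $W_h$ and $F_h$ in
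$L^2(\Os)$ by $C\|\zeta\|_\Y$. Take $R=W_h+J_{h,0}(W-W_h)$. As $I_{h,0}$ fixes
$\curl W_h-F_h$, we have $\curl R=F_h+I_{h,0}(\curl W-F_h)$, and the bound
follows.
\end{proof}

On $\Gamma_h$, let $S_h$ be the continuous piecewise affine functions, with
nodal basis $\phi_v$, and let $Q_h$ be the piecewise constants. The degrees of
freedom of $y\in\Y_h$ are the fluxes
$y_{vw}=\int_v^w(\mathbf n\times y)\cdot d\ell=-y_{wv}$ through the edges. Thus
$(\curlG p)_{vw}=p(w)-p(v)$ for $p\in S_h$, and the fluxes around a triangle
$T$ add up to $\pm\int_T\divG y$.

We recall the dual spaces of \cite[Sect.~2]{BC}. A vertex $v$ has $N_v\le C$
neighbors $w\sim v$. Its dual cell $D_v$ consists of the $2N_v$ small triangles
of the barycentric refinement that contain $v$.
\begin{itemize}
\item $\widetilde Q_h$ has one basis function $\rho_v$ per vertex. It is
supported in $D_v$, and on each small triangle of $D_v$ it is constant with
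integral $1/(2N_v)$.
\item $\widetilde S_h$ consists of the continuous functions $\sigma$, affine on
the small triangles, with arbitrary values $\sigma_T$ at the barycenters of the
triangles $T$ of $\Gamma_h$. At a vertex or an edge midpoint, $\sigma$ equals the
mean of $\sigma_T$ over the triangles containing that point.
\item The Buffa--Christiansen space $\Z_h$ has one basis field $z_e$ per edge
$e=[v,v']$. It is the Raviart--Thomas field on the refinement, supported in
$D_v\cup D_{v'}$, with $\divG z_e=\rho_v-\rho_{v'}$, no flux through either half
of $e$, and flux $\frac12$ into $D_{v'}$ through each half of $D_v\cap D_{v'}$.
All its fluxes have modulus at most $\frac12$.
\end{itemize}
Both families are complexes:
\[
S_h\xrightarrow{\curlG}\Y_h\xrightarrow{\divG}Q_h,\qquad
\widetilde S_h\xrightarrow{\curlG}\Z_h\xrightarrow{\divG}\widetilde Q_h .
\]
Let $|\cdot|$ be the Euclidean norm of the vector of degrees of freedom, which
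are cell integrals for $Q_h$ and $\widetilde Q_h$. By scaling,
$\|\cdot\|_0\simeq h|\cdot|$ on $S_h,\widetilde S_h$, while
$\|\cdot\|_0\simeq|\cdot|$ on $\Y_h,\Z_h$ and
$\|\cdot\|_0\simeq h^{-1}|\cdot|$ on $Q_h,\widetilde Q_h$.

\begin{lemma}\label{lem:gram}
The pairing $\int_\Gamma pq$ on $S_h\times\widetilde Q_h$ and on
$\widetilde S_h\times Q_h$, and the pairing $\pair\cdot\cdot$ on
$\Y_h\times\Z_h$, satisfy uniform inf-sup conditions in $L^2(\Gamma)$.
\end{lemma}

\begin{proof}
Paired spaces have equal dimension, so the order of the two spaces is
immaterial. The bases are real, so we may consider real functions only.

\emph{The scalar pairs.} Let $p\in S_h$. On the small triangle of $[v,w,w']$
that has $v$ and the midpoint of $[v,w]$ as corners, the mean of $p$ is
$(11p(v)+5p(w)+2p(w'))/18$. Therefore
\begin{equation}\label{eq:M}
Mp(v):=\int_\Gamma p\rho_v=\frac{11}{18}\,p(v)+\frac7{18N_v}\sum_{w\sim v}p(w).
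\end{equation}
Using $2|p(v)p(w)|\le p(v)^2+p(w)^2$, we get
$\sum_vN_v\,p(v)Mp(v)\ge\frac4{18}\sum_vN_v\,p(v)^2$. Hence $|p|\le C|Mp|$,
which is the first claim.

For $\sigma\in\widetilde S_h$, the mean over $T$ is
$\bar\sigma_T=\frac13\sigma_T+\frac19\sum_{m\in T}\sigma(m)
+\frac19\sum_{v\in T}\sigma(v)$, where $m$ runs over edge midpoints. By the
definition of $\sigma(m)$ and $\sigma(v)$,
\begin{equation}\label{eq:sigma}
\sum_T\sigma_T\bar\sigma_T=\frac13\sum_T\sigma_T^2+\frac29\sum_m\sigma(m)^2
+\frac19\sum_vN_v\,\sigma(v)^2\ge\frac13|\sigma|^2 .
\end{equation}
This is the second claim.

\emph{The vector pair.} Fix $y\in\Y_h$, and put $\delta_T=\int_T\divG y$ and
$\theta=\sup_{z\in\Z_h}|\pair zy|/\|z\|_0$. We must show $|y|\le C\theta$.
Taking $\sigma_T=\delta_T$ in \eqref{eq:sigma} gives
\[
\tfrac13|\delta|^2\le\int_\Gamma\sigma\divG y=\pair{\curlG\sigma}y
\le C\theta|\delta|,\qquad\text{so}\quad|\delta|\le C\theta .
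\]
For each vertex $v$, let $p_v=\sum_{w\sim v}y_{vw}\phi_w$. Define $f\in S_h$
and $\hat y\in\Y_h$ by
\[
f(v)=\int_\Gamma p_v\rho_v=\frac7{18N_v}\sum_{w\sim v}y_{vw},\qquad
\hat y=y+\curlG f .
\]
On a triangle $T\ni v$, the field $y-\curlG p_v$ has fluxes $0,0,\pm\delta_T$,
so its $L^2(T)$ norm is at most $C|\delta_T|$. On a triangle $T=[v,v',w]$,
comparing values at the three vertices gives
$y_{vv'}+p_{v'}-p_v=\pm\delta_T\phi_w$.

Now let $e=[v,v']$. In $\pair{z_e}y$, replace $y$ by $\curlG p_v$ on $D_v$ and
by $\curlG(y_{vv'}+p_{v'})$ on $D_{v'}$, and integrate by parts on each cell.
By the two observations just made, the replacement error and the boundary term
on $D_v\cap D_{v'}$ are bounded by $C\sum_{T\cap e\neq\emptyset}|\delta_T|$.
What remains is
\[
-\int_\Gamma p_v\rho_v+\int_\Gamma(y_{vv'}+p_{v'})\rho_{v'}
=y_{vv'}+f(v')-f(v)=\hat y_{vv'} .
\]
Since $\sum_e\pair{z_e}y^2\le C\theta^2$ and $|\delta|\le C\theta$, it follows
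that $|\hat y|\le C\theta$. Finally, $\hat y$ determines $f$: by \eqref{eq:M},
\[
\frac7{18N_v}\sum_{w\sim v}\hat y_{vw}
=f(v)+\frac7{18N_v}\sum_{w\sim v}\big(f(w)-f(v)\big)=Mf(v).
\]
Thus $|f|\le C|Mf|\le C|\hat y|$, and $|y|\le|\hat y|+C|f|\le C\theta$.
\end{proof}

For $\zeta$ in $\Y$ or tangential in $L^2(\Gamma)$, we may now define
$\Pi_h\zeta\in\Y_h$ and $\widetilde\Pi_h\zeta\in\Z_h$ by
\[
\pair{\zeta-\Pi_h\zeta}z=0\quad\forall z\in\Z_h,\qquad
\pair{\zeta-\widetilde\Pi_h\zeta}y=0\quad\forall y\in\Y_h .
\]

\begin{lemma}\label{lem:proj}
The projections $\Pi_h$ and $\widetilde\Pi_h$ are uniformly bounded in
$L^2(\Gamma)$ and in $\Y$, and they map divergence-free elements of $\Y$ to
divergence-free fields. The spaces $\Z_h$ are asymptotically dense in $\Y$.
\end{lemma}

\begin{proof}
Let $\pi_h$ and $\widetilde\pi_h$ be the projections of $L^2(\Gamma)$ onto $S_h$
and $\widetilde S_h$ whose errors are orthogonal to $\widetilde Q_h$ and $Q_h$,
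respectively. By Lemma~\ref{lem:gram}, all four projections are uniformly
bounded in $L^2$. For $p\in H^{1/2}(\Gamma)$ and $\zeta\in\Y$,
\begin{equation}\label{eq:comm}
\Pi_h\curlG p=\curlG\pi_hp,\qquad
\int_\Gamma p\,\divG\Pi_h\zeta=\int_\Gamma\widetilde\pi_hp\,\divG\zeta .
\end{equation}
The first identity follows from \eqref{eq:green} and
$\divG\Z_h\subset\widetilde Q_h$. In the second, both sides equal
$-\pair{\Pi_h\zeta}{\curlG\widetilde\pi_hp}$, because $\divG\Y_h\subset Q_h$ and
$\curlG\widetilde S_h\subset\Z_h$. The same identities hold with the two
complexes interchanged.

By the first identity, $\pi_h$ and $\widetilde\pi_h$ are uniformly bounded in
$H^1(\Gamma)$, hence in $H^{1/2}(\Gamma)$ by interpolation. The second identity
then gives $\|\divG\Pi_h\zeta\|_s\le C\|\divG\zeta\|_s$ for
$s\in\{0,-\frac12\}$. Writing $\zeta=\gamma\Psi+\curlG q$ as in \eqref{eq:reg},
we also get
\[
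\|\Pi_h\zeta\|_{-1/2}\le C\|\gamma\Psi\|_0+C\|\pi_hq\|_{1/2}\le C\|\zeta\|_\Y .
\]
The same estimates hold for $\widetilde\Pi_h$.

For density, let $\zeta$ be the trace of a smooth field; such traces are dense
in $\Y$. The fields $\widetilde\Pi_h\zeta$ and their divergences are bounded in
$L^2(\Gamma)$, so they form a relatively compact subset of $\Y$. For each
$\eta\in\Y$ we have $\Pi_h\eta\to\eta$, since the $\Pi_h$ are uniformly bounded
projections onto asymptotically dense spaces. Therefore
$\pair{\widetilde\Pi_h\zeta}\eta=\pair\zeta{\Pi_h\eta}\to\pair\zeta\eta$.
So $\widetilde\Pi_h\zeta\to\zeta$ weakly in $\Y$, and by compactness strongly.
\end{proof}

We can now treat the three discrete spaces
\[
\U_h^1=\X_h\times\Y_h,\qquad\U_h^2=\X_{h,0}\times\{0\},\qquad
\U_h^3=\{0\}\times\Z_h
\]
together. Each $\U^j_h$ is asymptotically dense in $\U^j$. Each is the range of
a projection $P_h$, namely $(J_h,\Pi_h)$, $(J_{h,0},0)$ or
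$(0,\widetilde\Pi_h)$, that is uniformly bounded in the norm of $\mathbf L$ and
preserves the kernel of $\mathrm d$ in $\U^j$.

\begin{theorem}\label{thm:stab}
Under Assumption~\ref{ass}, there are $h_\#,c>0$ such that for $h<h_\#$ and
$j\in\{1,2,3\}$,
\[
\sup_{0\ne u'\in\U_h^j}\frac{|\mathcal B(u,u')|}{\|u'\|_\U}\ge c\|u\|_\U
\qquad\forall u\in\U_h^j .
\]
\end{theorem}

\begin{proof}
Otherwise, for some $j$, there are $h_n\to0$ and $u_n\in\U^j_{h_n}$ with
$\|u_n\|_\U=1$ for which the supremum tends to zero. Pass to a weakly convergent
subsequence. By density, its limit $u$ satisfies $\mathcal B(u,\cdot)=0$ on
$\U^j$, so $u=0$ by Lemma~\ref{lem:inj}. Split $u_n=r_n+g_n$ as in
Lemma~\ref{lem:sign}. Since $P_{h_n}u_n=u_n$,
\[
e_n:=P_{h_n}r_n-r_n=g_n-P_{h_n}g_n .
\]
The first expression shows $e_n\to0$ in $\mathbf L$, and the second shows
$\mathrm de_n=0$. Hence $e_n\to0$ in $\U$. The test functions
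\[
u_n'=2P_{h_n}r_n-u_n=r_n-g_n+2e_n\in\U^j_{h_n}
\]
are therefore bounded, and Lemma~\ref{lem:sign} gives
$\Re\mathcal B(u_n,u_n')\ge c-o(1)$. This is a contradiction.
\end{proof}

\section{Operator preconditioning}\label{sec:op}

We now define the matrices of \cite{NLC}. All bases are the real edge bases,
and rows correspond to test functions. Split the matrix $\mathbf A$ of $a$ on
$\X_h$ into blocks for interior (I) and boundary (B) edges. The traces of the
boundary edge functions form the basis of $\Y_h$. Let $\mathbf V$ and
$\mathbf K_\pm$ be the matrices of $\pair{V_\kappa\zeta}{\overline\eta}$ and
$\pair{(K_\kappa\pm\frac12)\zeta}{\overline\eta}$ on $\Y_h$. Eliminating the
interior unknowns from the Costabel system leaves
\[
\mathbb B_{\rm R}=
\begin{pmatrix}
\mathbf A_{\rm BB}-\mathbf A_{\rm BI}\mathbf A_{\rm II}^{-1}\mathbf A_{\rm IB}
+\omega^2\varepsilon_0\mathbf V&\mathbf K_-\\
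\mathbf K_+&\mu_0\mathbf V
\end{pmatrix}.
\]
Let $\mathbb V$ be block diagonal, with two copies of the matrix of
$\pair{V_\kappa z}{\overline{z'}}$ on $\Z_h$. Let $\mathbb D$ be block diagonal,
with two copies of the matrix of $\pair y{\overline z}$ for trial functions
$y\in\Y_h$ and test functions $z\in\Z_h$. The preconditioner is
\[
\mathbb P=\mathbb D^{-1}\mathbb V\,\mathbb D^{-\top}.
\]
We write $\operatorname{cond}$ for the largest modulus of an eigenvalue divided
by the smallest.

\begin{theorem}[{\cite[Thm.~4.1]{NLC}}]\label{thm:main}
Under Assumption~\ref{ass}, there are $h_\#,C>0$ such that, for all $h<h_\#$,
the matrices $\mathbf A_{\rm II}$ and $\mathbb D$ are invertible and
\[
\operatorname{cond}(\mathbb P\mathbb B_{\rm R})\le C .
\]
\end{theorem}

\begin{proof}
Take $h_\#$ from Theorem~\ref{thm:stab} and give $\Y_h$ and $\Z_h$ the norm of
$\Y$. We show that the forms represented by $\mathbb V$, $\mathbb D$ and
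$\mathbb B_{\rm R}$ are uniformly bounded and satisfy uniform inf-sup
conditions.

The first two forms are bounded on $\Y\times\Y$. For $\mathbb V$, the inf-sup
condition is the case $j=3$ of Theorem~\ref{thm:stab}. For $\mathbb D$,
self-duality and Lemma~\ref{lem:proj} give, for $y\in\Y_h$,
\[
\|y\|_\Y\le C\sup_{\eta\in\Y}\frac{|\pair y\eta|}{\|\eta\|_\Y}
=C\sup_{\eta\in\Y}\frac{|\pair y{\widetilde\Pi_h\eta}|}{\|\eta\|_\Y}
\le C\sup_{z\in\Z_h}\frac{|\pair yz|}{\|z\|_\Y}.
\]

We turn to $\mathbb B_{\rm R}$. By the case $j=2$, the block
$\mathbf A_{\rm II}$ is invertible. So each $\tau\in\Y_h$ has a unique extension
$\mathcal E_h\tau\in\X_h$ with $a(\mathcal E_h\tau,\cdot)=0$ on $\X_{h,0}$.
Apply the case $j=2$ to $\mathcal E_h\tau-R$, where $R$ is the extension of
$\tau$ from Lemma~\ref{lem:ext}. This yields
$\|\mathcal E_h\tau\|_\X\le C\|\tau\|_\Y$, and hence
$\|\mathcal E_h\tau\|_\X\simeq\|\tau\|_\Y$. The interior coefficients of
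$\mathcal E_h\tau$ arise by applying
$-\mathbf A_{\rm II}^{-1}\mathbf A_{\rm IB}$ to those of $\tau$. Thus the form
$\mathcal B_{\rm R}$ represented by $\mathbb B_{\rm R}$ satisfies
\[
\mathcal B_{\rm R}\big((\tau,\lambda),(\gamma W,\varphi)\big)
=\mathcal B\big((\mathcal E_h\tau,\lambda),(W,\varphi)\big)
\qquad\forall(W,\varphi)\in\X_h\times\Y_h .
\]
Choosing $W$ in the range of $\mathcal E_h$ shows that $\mathcal B_{\rm R}$ is
uniformly bounded. The case $j=1$ and the bound
$\|\gamma W\|_\Y\le C\|W\|_\X$ give its inf-sup condition.

As $\mathbb D$ is real, $\mathbb D^\top$ represents the adjoint pairing. With
$*$ denoting antiduals, the matrix $\mathbb P\mathbb B_{\rm R}$ therefore
represents the composition
\[
\Y_h^2\xrightarrow{\ \mathbb B_{\rm R}\ }(\Y_h^2)^*
\xrightarrow{\ \mathbb D^{-\top}\ }\Z_h^2
\xrightarrow{\ \mathbb V\ }(\Z_h^2)^*
\xrightarrow{\ \mathbb D^{-1}\ }\Y_h^2 .
\]
Each of the four maps and each of their inverses is uniformly bounded. All
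eigenvalues of the composition thus have modulus between $c$ and $C$.
\end{proof}

\begin{remark}
The duality estimates of \cite{BC} are obtained under a mild local
non-degeneracy condition on the meshes; see the proof of
\cite[Prop.~3.15]{NKK}. Lemma~\ref{lem:gram} needs no such condition. Hence
Theorem~\ref{thm:main} covers every quasi-uniform family, as it is stated in
\cite{NLC}.
\end{remark}

\section{Conclusions}\label{sec:con}

We have proved the condition number bound of \cite{NLC} without assuming any
discrete inf-sup condition. Beyond the definitions of the spaces and standard
scaling, density and inverse estimates, the only finite element result imported
is the existence of smoothed projections in the volume. The identities
\eqref{eq:M} and \eqref{eq:sigma} provide the corresponding projections on the
surface, and one compactness argument then handles the coupling, the interior
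problem and the preconditioner. That argument does not give explicit values of
$h_\#$ and $C$.

\end{document}
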